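# MULTISTAGE STOCHASTIC PROGRAMS WITH RELATIVELY COMPLETE RECOURSE: THE SAMPLE COMPLEXITY OF THE EQUIVALENT DETERMINISTIC PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual sampling methods need about $\varepsilon^{-2H}$ scenarios to solve a stochastic program with $H$ random stages to within $\varepsilon$. We show that the exponent of $1/\varepsilon$ need not grow with the number of stages. We consider linear programs with relatively complete recourse whose $n$ state variables range over the unit cube and whose costs-to-go are Lipschitz with values in $[0,1]$. The random elements may depend on each other in any way and are accessible by conditional sampling. For fixed $H$, we prove in §5 that $n^H\varepsilon^{-2}$ draws suffice, up to logarithmic factors. With a higher power of $n$, the same bound holds for the whole computation, counted in single-stage linear programs and real arithmetic operations. In §6 we prove that, for small $\varepsilon$, every method needs of the order of $n^H\varepsilon^{-2}$ draws in the worst case, even with fixed recourse, when the number of recourse variables is unrestricted.

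**1. Introduction.** This paper is concerned with the effort needed to minimize the objective of the deterministic equivalent of a stochastic program with several stages. We treat bounded linear problems with relatively complete recourse, and we regard the number of stages as fixed. Our bounds hold for any number of stages but are exponential in it; by §6 this cannot be avoided. A reader interested only in the upper bound on the number of scenarios may read §§2 and 3, then §4 through Proposition 4.2, and then §5.

For the two-stage problem with fixed recourse and a weak moment condition, the objective of the equivalent deterministic program is convex and, when finite, Lipschitz [Wets (1974), Thms. 7.6 and 7.7]. These properties make the problem accessible to sampling, and about $\varepsilon^{-2}$ draws give an accuracy $\varepsilon$.

With more stages, each value of the integrand is itself the optimal value of a stochastic program. Sampling each of these programs to accuracy $\varepsilon$ gives a tree with about $\varepsilon^{-2H}$ scenarios, where $H$ is the number of random stages. This estimate, due to Shapiro and Nemirovski (2005) and Shapiro (2006), is the usual ground for regarding multistage programs as intractable. Reaiche (2016) showed that it is essentially sharp for the sample average method. The dynamic stochastic approximation method of Lan and Zhou (2021) has the same exponent, and half that exponent under strong convexity. The sampled trees of Pflug and Pichler (2026) again cost a factor $\varepsilon^{-2}$ per stage. Cutting plane methods avoid the tree when the stages are independent, but the standard bounds for them have the number of state variables in the exponent [Lan (2022)].

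We show that this growth of the exponent is not inherent in the problem. *An additional stage multiplies the number of draws required by the number $n$ of state variables, rather than by $\varepsilon^{-2}$.* Up to constant and logarithmic factors per stage, this is both an upper and a lower bound. No independence, Markov property, smoothness or strong convexity is assumed. The gain occurs when $\varepsilon$ is small in relation to $n$; for very large $n$, dimension-free bounds such as those of Lan and Zhou may be better.

The closest earlier results concern nested expectations. The multilevel Monte Carlo method of Heinrich (1998) and Giles (2008) gives a rate near $\varepsilon^{-2}$, at any fixed depth, for repeatedly nested expectations [Syed and Wang (2023)] and for the optimization of such expressions [Şen, Hu and Kuhn (2026)]. There, each stage passes a vector of fixed finite dimension to the preceding one. In a stochastic program it passes a whole function, which must then be minimized.

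We apply the multilevel idea to these functions. The resulting estimates are not convex, and §4 shows how to minimize them nevertheless, following Nemirovski and Yudin (1983) and Agarwal et al. (2013). Multilevel sums were used to remove the bias of an optimization routine by Blanchet and Glynn (2015) and Asi et al. (2021). Our lower bound is classical for $H=1$ [Nemirovski and Yudin (1983), Agarwal et al. (2012)]. For $H>1$ it uses a linear code to share a secret among the successors of each node, in the manner of Massey (1993).

**2. Statement of the problem.** Let $\xi_1,\dots,\xi_H$ be random elements, $H\ge1$. Write $h_t=(\xi_1,\dots,\xi_t)$ for the history at stage $t$; the history $h_0$ is empty. The program is

$$
\begin{aligned}
&\text{Find }\ \inf\ E\Big\{\sum_{t=0}^H q_ty_t\Big\}\\
&\text{subject to }\ T_tx_t+W_ty_t=p_t,\quad y_t\ge0,\quad x_{t+1}=S_ty_t,\qquad t=0,\dots,H.
\end{aligned}\tag{2.1}
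$$

The data $q_t,p_t,T_t$ and the decision $y_t$ are measurable functions of $h_t$. The matrices $W_t$ and $S_t$ are fixed, with $S_H=0$. The *states* $x_t$ belong to $R^n$, and $x_0$ is a given point of the cube $I=[0,1]^n$. The dimension of $y_t$ is unrestricted. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

The probability law is available only by sampling. A *draw* takes a history $h_t$ that has already been obtained, $t<H$, and returns a successor $(h_t,\xi_{t+1})$ together with its data. The element $\xi_{t+1}$ is generated afresh from its conditional law given $h_t$.

When measuring *work* we count draws, operations on real numbers (arithmetic, square roots, comparisons and rounding), and solutions of single-stage linear programs of the form (3.3) below.

**3. The deterministic equivalent program.** Set $\mathcal Q_H=0$ and define, backward in $t$,

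$$
\begin{aligned}
Q_t(x,h)&=\inf\{q_ty+\mathcal Q_t(S_ty,h)\mid W_ty=p_t-T_tx,\ y\ge0\},\\
\mathcal Q_{t-1}(z,h)&=E\{Q_t(z,h_t)\mid h_{t-1}=h\}.
\end{aligned}\tag{3.1}
$$

The minimization that defines $Q_0(x_0,h_0)$ is the deterministic equivalent program.

DEFINITION 3.2. Let $B\ge1$. The program (2.1) is *regular with constant $B$* if, for every stage $t$ and history $h$:

(i) for each $x\in I$ the constraints in (3.1) are feasible, and all their solutions satisfy $S_ty\in I$;

(ii) $0\le Q_t(x,h)\le1$ for $x\in I$;

(iii) $|Q_t(x,h)-Q_t(x',h)|\le B\|x-x'\|$ for $x,x'\in I$.

Condition (i) is relatively complete recourse on the cube. Condition (ii) requires bounded costs and fixes the unit in which $\varepsilon$ is measured. We assume that $B$ is known. It enters our bounds only through its logarithm, so a crude estimate is enough.

The *regret* of a feasible decision $y$ at $(x,h)$ is
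$$q_ty+\mathcal Q_t(S_ty,h)-Q_t(x,h)\ \ge\ 0.$$

It is convenient to minimize over the next state instead of over $y$. For $x,z\in I$, let

$$
\varphi_t(x,z,h)=\min\{q_ty+B\|z-S_ty\|\mid W_ty=p_t-T_tx,\ y\ge0\}.\tag{3.3}
$$

This is a linear program. It has an optimal solution, since it is feasible and (ii) implies $q_ty\ge-1$ on its feasible set.

PROPOSITION 3.4. *Consider a regular program, and fix $t$, $h$ and $x\in I$. The function*
$$F(z)=\varphi_t(x,z,h)+\mathcal Q_t(z,h)$$
*is convex on $I$, has Lipschitz constant $2B$, and has minimum $Q_t(x,h)$. An optimal solution of (3.3) has regret at most $F(z)-\min F$.*

*Proof.* Partial minimization and expectation preserve convexity. Hence $\varphi_t$ is convex in $z$, and so, by backward induction, is $\mathcal Q_t$. Both have Lipschitz constant $B$.

If $y$ solves (3.3), then
$$F(z)=q_ty+B\|z-S_ty\|+\mathcal Q_t(z,h)\ge q_ty+\mathcal Q_t(S_ty,h)\ge Q_t(x,h).$$
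Conversely, every feasible $y$ satisfies $F(S_ty)\le q_ty+\mathcal Q_t(S_ty,h)$. The remaining assertions follow. ∎

We can now state the main result. Throughout, $C$ denotes an absolute constant, not always the same, and
$$\Lambda=H\log_2(2n)+\log_2(B/\varepsilon).$$

THEOREM 3.5. *Consider regular programs with constant $B$, $H$ random stages and $n$ state variables. Let $0<\varepsilon\le\frac12$.*

(i) *There is a procedure that uses at most*
$$(Cn\Lambda^3)^H\,\varepsilon^{-2}$$
*draws and returns a feasible first decision with expected regret at most $\varepsilon$. It also returns an estimate of $Q_0(x_0,h_0)$ with root mean square error at most $\varepsilon$.*

(ii) *There is a procedure with the same guarantees whose total work is at most $(Cn^{16}\Lambda^6)^H\varepsilon^{-2}$.*

(iii) *Let $n\ge4$ and $\varepsilon\le20^{-H}$. Suppose that a procedure, possibly adaptive and randomized, returns a feasible first decision after at most*
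$$(n/16000)^H\,\varepsilon^{-2}$$
*draws. Then its expected regret exceeds $\varepsilon$ on some regular program with $B=1$ in which only the matrices $T_t$ are random.*

The procedure in (i) does work exponential in $n$. The programs in (iii) may have exponentially many recourse variables in $n$. Parts (i) and (ii) are proved in §5, and part (iii) in §6.

**4. Minimization with inexact function values.** We shall know the function $F$ of Proposition 3.4 only through an approximation $G$, which need not be convex or continuous.

DEFINITION 4.1. A *minimizer with factor* $\kappa\ge1$ is a deterministic procedure with the following property. Given $B$ and an integer $L\ge1$, it evaluates a function $G:I\to R$ at finitely many points and returns a point $z\in I$. Whenever $F$ is convex on $I$ with Lipschitz constant $2B$, and $\delta=\sup_I|F-G|\le1$, this point satisfies
$$F(z)-\min F\le\kappa\max\{\delta,2^{-L}\}.$$
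The procedure is not told $\delta$.

Let $M=\lceil B2^L\rceil$ and $\Gamma_L=\{0,1/M,\dots,1\}^n$. Write $[z]$ for a point of $\Gamma_L$ nearest to $z$. Here and below, ties are broken by a fixed rule.

PROPOSITION 4.2. *Minimizing $G$ over $\Gamma_L$ is a minimizer with factor $3$.*

*Proof.* If $z^*$ minimizes $F$, then
$$F(z)\le F([z^*])+2\delta\le F(z^*)+2^{-L}+2\delta.\qquad ∎$$

PROPOSITION 4.3. *For $n\ge2$ there is a minimizer with factor $10^4n^{9/2}$ that uses at most $Cn^6\lambda^3$ evaluations and $Cn^8\lambda^3$ further operations, where $\lambda=L+\log_2(2Bn)$.*

*Proof.* We use the shallow cut lemma [Grötschel, Lovász and Schrijver (1988), §3.3]. It states the following for an ellipsoid $\{c+Au: |u|\le1\}$ and a unit vector $a$. The part of the ellipsoid where $a\cdot u\le1/(2n)$ lies in an ellipsoid whose volume is at most $e^{-1/(20n)}$ times as large, and which is computable in $O(n^2)$ operations. Passing to this new ellipsoid will be called *cutting along $a$*.

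Put
$$r=\frac1{4n},\qquad \theta=\frac1{4n^{3/2}},\qquad \gamma=\frac{\theta^2}8,\qquad \eta=\frac{2^{-L}}{2B}.$$
We make one run for each $\tau\in\{1,\frac12,\dots,2^{-L}\}$, with the threshold $\Delta=8\tau/\gamma$. A run starts from the ball circumscribed about $I$. For the current ellipsoid, write $g(u)=G(c+Au)-G(c)$ and proceed as follows.

(a) All the points at which $G$ is needed, including the center, have $|u|\le r$. If one of them lies outside $I$, a violated inequality of $I$ supplies a unit vector $a$ with $a\cdot u\le r$ throughout $I$. Cut along $a$ and go on to the next ellipsoid.

(b) If $g(\pm re_i)\le\Delta$ for all coordinate vectors $e_i$, stop the run. Otherwise choose $a=\pm e_i$ with $g(ra)>\Delta$.

(c) Choose an orthonormal basis $b_1,\dots,b_{n-1}$ of $a^\perp$, and consider the unit vectors
$$a'=(a\pm\theta b_i)/\sqrt{1+\theta^2}.$$
If one of them has $g(ra')>(1+\gamma)g(ra)$, replace $a$ by it and repeat (c). Otherwise cut along $a$.

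A run is abandoned if (c) makes more than $(2/\gamma)\ln(4B2^L)$ replacements for one ellipsoid. It ends after at most $K=\lfloor20n^2\ln(\sqrt n/\eta)\rfloor+1$ cuts. Among all the centers in $I$ met in all the runs, we return one with least $G$. The bounds on evaluations and operations follow from these limits.

To bound the error, consider a run with $\delta'\le\tau\le2\delta'$, where $\delta'=\max\{\delta,2^{-L}\}$. Write $f(u)=F(c+Au)-F(c)$, so that $|f-g|\le2\tau$. Being convex and Lipschitz, $F$ has a subgradient at every point of $I$. In (c), the value $g(ra)$ starts above $2^{-L}$ and never exceeds $4B$. Hence this run is not abandoned.

We claim that a cut made in (c) discards only points of $I$ at which $F>F(c)$. At such a cut, $f(ra)\ge\Delta-2\tau\ge6\tau/\gamma$. Therefore every $a'$ satisfies
$$f(ra')\le(1+\gamma)\big(f(ra)+2\tau\big)+2\tau\le(1+2\gamma)f(ra).$$
Let $s$ be a subgradient of $f$ at $ra$. Since $f(0)=0$, we have $r\,s\cdot a\ge f(ra)>0$. Also
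$$r\,s\cdot(a'-a)\le2\gamma f(ra)\le2\gamma r\,s\cdot a.$$
Using both signs in $a'$, we obtain
$$\theta\,|s\cdot b_i|\le\big[(1+2\gamma)\sqrt{1+\theta^2}-1\big]\,s\cdot a\le\theta^2\,s\cdot a.$$
So the component of $s$ orthogonal to $a$ has length at most $\theta\sqrt n\,s\cdot a=s\cdot a/(4n)$. If $|u|\le1$ and $a\cdot u>1/(2n)$, then
$$s\cdot(u-ra)\ge(s\cdot a)\Big(a\cdot u-r-\frac1{4n}\Big)>0.$$
Thus $f(u)>f(ra)>0$ whenever $c+Au\in I$, as claimed. Cuts made in (a) discard no point of $I$. In particular, a point $z^*$ minimizing $F$ belongs to every ellipsoid of the run.

If the run stops in (b), a subgradient of $f$ at $0$ has length at most $\sqrt n(\Delta+2\tau)/r$. Therefore
$$F(c)-F(z^*)\le\sqrt n(\Delta+2\tau)/r\le4104\,n^{9/2}\tau.$$

If the run makes $K$ cuts, the last ellipsoid has volume at most $n^{n/2}e^{-K/(20n)}<\eta^n$. Some point of the cube $z^*+\eta(I-z^*)$ has then been discarded. On that cube $F\le F(z^*)+2^{-L}$. By the claim, some center in $I$ satisfies the same inequality.

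In either case, selecting a center by $G$ rather than by $F$ loses at most $2\delta$ more. The total error is at most $10^4n^{9/2}\delta'$. ∎

If $n=1$, we add a dummy state variable; this affects only the constants.

**5. Estimating the objective function.** We construct estimates of $Q_t(\cdot,h)$ at all the accuracies $2^{-\ell}$. An estimate at stage $t$ uses many crude estimates at stage $t+1$ and few accurate ones. The only probabilistic tool needed is Nemirovski's inequality, which we quote from Dümbgen et al. (2010).

LEMMA 5.1. *If $X_1,\dots,X_N$ are independent random vectors in $R^d$, $d\ge3$, with mean zero and finite second moments, then*
$$E\Big\|\sum_iX_i\Big\|^2\le2e\ln d\ \sum_iE\|X_i\|^2.$$

Fix a minimizer with factor $\kappa$, and let $k=\lceil\log_2(3\kappa+3)\rceil$. Write $\langle v\rangle$ for the point of $[0,1]$ nearest to the number $v$.

ALGORITHM 5.2. Given a stage $t$, a history $h$ and a level $\ell\ge0$, define a random function $\hat Q_t^\ell(\cdot,h):I\to[0,1]$ as follows.

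If $\ell=0$, the function is zero. If $t=H$ and $\ell\ge1$, it is $Q_H(\cdot,h)$, which is evaluated by one linear program. In the remaining cases, set
$$L=\ell+k,\qquad D=\lceil2e\ln|\Gamma_L|\rceil,\qquad N_j=36DL\,4^{L-j}\quad(j=1,\dots,L).$$

(i) For each $j$, draw $N_j$ successors $h_{ji}$ of $h$. At each $h_{ji}$, construct estimates of levels $j$ and $j-1$. All these constructions use separate draws.

(ii) For $z\in\Gamma_L$, define
$$Y(z)=\sum_{j=1}^L\frac1{N_j}\sum_{i=1}^{N_j}\Big[\hat Q_{t+1}^{\,j}(z,h_{ji})-\hat Q_{t+1}^{\,j-1}(z,h_{ji})\Big].$$

(iii) To evaluate the estimate at $x\in I$, apply the minimizer, with parameter $L$, to
$$G(z)=\varphi_t(x,z,h)+\langle Y([z])\rangle.$$
If it returns $z_x$, set $\hat Q_t^\ell(x,h)=\langle G(z_x)\rangle$. The *recommended decision* is an optimal solution of (3.3) at $z=z_x$.

All the draws are made once, in advance, and they form a tree whose shape does not depend on the observed data. The values of $Y$ are computed only at the points requested by the minimizer.

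PROPOSITION 5.3. *For a regular program and any $t,h,\ell$, there is a random variable $\zeta$ with $E\zeta^2\le4^{-\ell}$ such that*
$$|\hat Q_t^\ell(x,h)-Q_t(x,h)|\le\zeta\qquad\text{for all }x\in I.$$
*If $t<H$ and $\ell\ge1$, the recommended decision has regret at most $\zeta$ at every $x\in I$.*

*Proof.* For $\ell=0$ take $\zeta=1$. For $t=H$ and $\ell\ge1$ take $\zeta=0$. We proceed by backward induction on $t$.

Regard the bracket in step (ii) as a vector $X_{ji}$ indexed by $\Gamma_L$. These vectors are independent. Condition on $h_{ji}$ and compare both terms of the bracket with $Q_{t+1}(\cdot,h_{ji})$. The induction hypothesis gives
$$E\|X_{ji}\|^2\le(2^{-j}+2^{-j+1})^2=9\cdot4^{-j}.$$
Hence $E\|X_{ji}-EX_{ji}\|^2\le36\cdot4^{-j}$, and Lemma 5.1 yields
$$E\|Y-EY\|^2\le D\sum_{j=1}^L\frac{36\cdot4^{-j}}{N_j}=4^{-L}.$$

The expectations of the brackets telescope. Thus $EY(z)=E\hat Q_{t+1}^L(z,h')$, where $h'$ is a random successor of $h$. By the induction hypothesis, this differs from $\mathcal Q_t(z,h)$ by at most $2^{-L}$. Consequently the random variable
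$$\omega=2^{-L}+\max_{z\in\Gamma_L}|Y(z)-\mathcal Q_t(z,h)|$$
satisfies $E\omega^2\le9\cdot4^{-L}$.

Now fix $x$, and let $F$ be as in Proposition 3.4. Replacing $z$ by $[z]$ changes $\mathcal Q_t$ by at most $2^{-L}$. Moreover, both $\mathcal Q_t$ and $\langle Y\rangle$ take values in $[0,1]$. Therefore $\sup|F-G|\le\min\{\omega,1\}$, whatever $x$ may be. Since $\omega\ge2^{-L}$, Definition 4.1 gives
$$0\le F(z_x)-Q_t(x,h)\le\kappa\omega.$$
The regret is thus at most $\kappa\omega$, and the error of the estimate is at most $\zeta=(\kappa+1)\omega$. The choice of $k$ gives $E\zeta^2\le4^{-\ell}$. ∎

*Proof of Theorem 3.5* (i) *and* (ii). Apply Algorithm 5.2 at stage $0$ with level $\ell_0=\lceil\log_2(1/\varepsilon)\rceil$. The guarantees follow from Proposition 5.3, and it remains to count.

The levels that occur at stage $t$ are at most $\ell_0+tk$. For both minimizers of §4 we have $k\le C\log_2(2n)$. Hence $L\le C\Lambda$ and $D\le Cn\Lambda$ throughout the tree.

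Let $a_t(\ell)$ be one plus the number of draws in an estimate of level $\ell$ at stage $t$. Let $A_t$ be the maximum of $4^{-\ell}a_t(\ell)$ over $0\le\ell\le\ell_0+tk$. Then $A_H=1$. For $t<H$ and $\ell\ge1$,
$$
a_t(\ell)\le1+\sum_{j=1}^LN_j\big[a_{t+1}(j)+a_{t+1}(j-1)\big]\le46\,DL^2\,4^{\ell+k}A_{t+1}.\tag{5.4}
$$
The point is that $N_j4^j$ does not depend on $j$, so the factor $4^\ell$ appears only once. It follows that $A_t\le C\kappa^2n\Lambda^3A_{t+1}$. The number of draws is therefore at most
$$(C\kappa^2n\Lambda^3)^H\varepsilon^{-2}.$$
With the minimizer of Proposition 4.2, this proves (i).

For (ii), use the minimizer of Proposition 4.3. One evaluation of $\hat Q_t^\ell$ takes at most $Cn^6\Lambda^3$ evaluations of $G$ and $Cn^8\Lambda^3$ further operations. One evaluation of $G$ takes a rounding, one linear program, and one evaluation of each estimate built in step (i). The work therefore obeys (5.4) with an additional factor $Cn^6\Lambda^3$ and an additive term $Cn^8\Lambda^3$. Since $\kappa^2=10^8n^9$, the factor per stage is at most $Cn^{16}\Lambda^6$. ∎

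The same procedure yields decisions for all the stages.

COROLLARY 5.5. *For a regular program there is a randomized nonanticipative policy that is always feasible and whose expected cost is within $\varepsilon$ of the optimum. Along any history it obeys the bound of Theorem 3.5* (i), *or that of* (ii), *according to the minimizer used.*

*Proof.* For any feasible policy, let $\rho_t$ be the regret at stage $t$. By (3.1), $E\mathcal Q_t(x_{t+1},h_t)=EQ_{t+1}(x_{t+1},h_{t+1})$ for $t<H$. Summing over the stages gives
$$E\sum_tq_ty_t=Q_0(x_0,h_0)+\sum_tE\rho_t.$$
So no policy costs less than $Q_0(x_0,h_0)$.

At each stage $t<H$, run Algorithm 5.2 from the observed history with level $\lceil\log_2(H/\varepsilon)\rceil$, and take the recommended decision. At stage $H$, solve the linear program. Then $\sum_tE\rho_t\le\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/H$ at most doubles $\Lambda$, and the remaining factor $H^3$ is absorbed in $C^H$. ∎

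**6. A lower bound.** We now show that the factor $n$ per stage is necessary. In the programs below, each node of the scenario tree carries a hidden bit that determines its cost-to-go. Nothing can be learned about this bit without exploring a fixed proportion of the node's successors.

Let $m=2\lfloor n/4\rfloor$. Then $m$ is even and $n/4\le m\le n/2$. Addition modulo 2 is written $\oplus$.

LEMMA 6.1. *There are a linear code $\mathcal C\subset\{0,1\}^m$ and a word $v$ such that:*

(i) *any $\lfloor m/10\rfloor$ coordinates of a uniformly chosen word of $\mathcal C$ are independent and uniform;*

(ii) *the Hamming distance $d$ from $v$ to $\mathcal C$ exceeds $m/10$.*

*Proof.* This is the Gilbert–Varshamov argument. At most $2^{0.47m}$ words have weight at most $m/10$. Let $\mathcal C$ be spanned by $m/2$ independent uniform words. A given nonzero word is orthogonal to $\mathcal C$ with probability $2^{-m/2}$. So for some choice of $\mathcal C$, no nonzero word of weight at most $m/10$ is orthogonal to it, and this gives (i).

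The balls of radius $m/10$ about the words of $\mathcal C$ contain at most $2^{0.97m}$ words in all. This gives (ii). ∎

Put $\alpha=d/(2m)$ and $\nu=\lfloor m/10\rfloor+1$. Then $1/20<\alpha\le1/2$ and $\nu>m/10$.

*Example 6.2.* We use $2m$ state variables $x(j,s)$, where $1\le j\le m$ and $s\in\{0,1\}$. Any remaining state variables are kept at zero.

The root of the scenario tree has $2mN$ equally likely successors, labelled $(j,s,i)$ with $1\le i\le N$. Every node at a stage $1,\dots,H-1$ has $2m$ equally likely successors, labelled $(j,s)$. Each node $h$ other than the root has a bit $b(h)$, subject to two rules.

- At stage 1, the node $(j,s,i)$ has the bit $b_{ji}\oplus s$, where the $b_{ji}$ are given bits.
- A node $h$ at a stage $1,\dots,H-1$ has a word $w(h)$. This word lies in $\mathcal C$ if $b(h)=0$, and in $\mathcal C\oplus v$ if $b(h)=1$. The successor $(j,s)$ of $h$ has the bit $w_j(h)\oplus s$.

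A draw reveals the label of a node. It reveals the bit only when the node is a leaf.

At stage 0, the constraints are $y(j,0)+y(j,1)=1$ and $y\ge0$. The next state is $y$, and there is no cost.

At a node of a stage $1,\dots,H-1$ whose label begins with $(j,s)$, there is a variable $y_c\ge0$ for each $c\in\mathcal C$. There is no cost, and
$$\sum_{c\in\mathcal C}y_c=x_t(j,s),\qquad x_{t+1}(j',s')=\sum_{c:\ c_{j'}=s'}y_c.$$

At a leaf $h$ whose label begins with $(j,s)$, there is one variable, with unit cost, subject to $y=b(h)\,x_H(j,s)$.

Only the matrices $T_t$ are random in this program.

LEMMA 6.3. *In Example 6.2, a node $h$ of stage $t\ge1$ whose label begins with $(j,s)$ has*
$$Q_t(x,h)=\alpha^{H-t}\,b(h)\,x(j,s).$$
*The program is regular with $B=1$.*

*Proof.* The formula is clear for $t=H$. Suppose it holds at stage $t+1$. One unit of $y_c$ then causes the expected future cost
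$$\frac{\alpha^{H-t-1}}{2m}\sum_{j'=1}^m\big(w_{j'}(h)\oplus c_{j'}\big).$$
The least value of the sum over $c\in\mathcal C$ is $0$ if $b(h)=0$, and $d$ if $b(h)=1$. This proves the formula. Conditions (ii) and (iii) of Definition 3.2 follow from it, and condition (i) is immediate from the constraints. ∎

We now choose the words at random, from the root downward. Each word is uniform in its prescribed coset and is chosen independently of the others.

LEMMA 6.4. *Let $U$ be a set of fewer than $\nu^{H-t}$ leaves below a node $h$ of stage $t\ge1$. The conditional law of their bits, given $b(h)$, is the same for $b(h)=0$ and $b(h)=1$.*

*Proof.* For $t=H$ the set $U$ is empty. For $t<H$, call an index $j$ *heavy* if at least $\nu^{H-t-1}$ leaves of $U$ lie below the two successors $(j,0)$ and $(j,1)$ together. There are at most $\nu-1=\lfloor m/10\rfloor$ heavy indices.

Given $w(h)$, the subtrees at the successors of $h$ are independent, and the two subtrees with index $j$ depend only on $w_j(h)$. If $j$ is not heavy, then by induction the law of their bits in $U$ does not depend on $w_j(h)$ either. Thus only the heavy coordinates of $w(h)$ matter. By Lemma 6.1, these are uniformly distributed in both cosets. ∎

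*Proof of Theorem 3.5* (iii). Let $\beta=5\varepsilon\alpha^{1-H}$. Since $\varepsilon\le20^{-H}$, we have $\beta\le\frac14$. Take $N\ge400/\beta^2$.

Choose $\sigma\in\{0,1\}^m$ uniformly. Given $\sigma$, choose the bits $b_{ji}$ independently, with $b_{ji}=\sigma_j$ with probability $\frac12+\beta$. Choose the words as above. It suffices to show that the expected regret, averaged over this random program, exceeds $\varepsilon$.

*Reduction to coin tossing.* The *block* $(j,i)$ consists of the two subtrees at $(j,0,i)$ and $(j,1,i)$. Given $\sigma$, the blocks are independent. Call a block *open* once $\nu^{H-1}$ distinct leaves of it have been drawn.

We can simulate the procedure by generating the bit of each new leaf from its conditional law, given the bits already shown in its block. By Lemma 6.4, for the first $\nu^{H-1}-1$ leaves of a block this law does not involve $b_{ji}$ or $\sigma$, and these leaves leave the law of $b_{ji}$ unchanged. When the block opens, we obtain $b_{ji}$ by tossing a coin that shows $\sigma_j$ with probability $\frac12+\beta$. From then on we condition on $b_{ji}$ as well.

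The simulation uses $\sigma$ only through these tosses. If $n_j$ is the number of tosses of coin $j$, then
$$
\sum_jn_j\le\frac{(m/4000)^H\varepsilon^{-2}}{\nu^{H-1}}\le\frac{m\,\alpha^{2H-2}}{800\,\varepsilon^2}=\frac m{32\beta^2}.\tag{6.5}
$$
Here we used $n\le4m$ and $\nu\alpha^2\ge m/4000$.

*The error in each coordinate.* We apply Assouad's argument. Let $\sigma^j$ be $\sigma$ with its $j$th bit changed. The Kullback–Leibler divergence between the two laws of one toss of coin $j$ is
$$2\beta\ln\frac{1+2\beta}{1-2\beta}\le16\beta^2.$$
By the chain rule and Pinsker's inequality, the laws of the output $y$ under $\sigma$ and $\sigma^j$ differ in total variation by at most $(8\beta^2E_\sigma n_j)^{1/2}$.

Pair $\sigma$ with $\sigma^j$ and use $y(j,0)+y(j,1)=1$. Averaging over $\sigma$ and $j$, we obtain from Jensen's inequality and (6.5)
$$
\frac1m\sum_jE\,y(j,1-\sigma_j)\ge\frac12-\frac12\Big(\frac{8\beta^2}m\sum_jEn_j\Big)^{1/2}\ge\frac14.\tag{6.6}
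$$

*The regret.* Let $f_j$ be the proportion of indices $i$ with $b_{ji}\ne\sigma_j$. By Lemma 6.3, the objective of the deterministic equivalent program is
$$\frac{\alpha^{H-1}}{2m}\sum_j\big[f_j\,y(j,\sigma_j)+(1-f_j)\,y(j,1-\sigma_j)\big].$$
Comparison with the feasible decision $y(j,\sigma_j)=1$ shows that the regret is at least
$$\frac{\alpha^{H-1}}{2m}\sum_j(1-2f_j)\,y(j,1-\sigma_j).$$
The variable $1-2f_j$ has mean $2\beta$ and standard deviation at most $N^{-1/2}\le\beta/20$. Since $0\le y\le1$, (6.6) shows that the expected regret is at least
$$\frac{\alpha^{H-1}}2\Big(\frac\beta2-\frac\beta{20}\Big)=\frac98\,\varepsilon>\varepsilon.\qquad ∎$$

**REFERENCES**

A. Agarwal, P. Bartlett, P. Ravikumar and M. Wainwright (2012), *Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization*, IEEE Trans. Inform. Theory, 58.

A. Agarwal, D. Foster, D. Hsu, S. Kakade and A. Rakhlin (2013), *Stochastic convex optimization with bandit feedback*, SIAM J. Optim., 23.

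H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford (2021), *Stochastic bias-reduced gradient methods*, Advances in Neural Information Processing Systems, 34.

J. Blanchet and P. Glynn (2015), *Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization*, Proc. Winter Simulation Conference.

L. Dümbgen, S. van de Geer, M. Veraar and J. Wellner (2010), *Nemirovski's inequalities revisited*, Amer. Math. Monthly, 117.

M. Giles (2008), *Multilevel Monte Carlo path simulation*, Operations Res., 56.

M. Grötschel, L. Lovász and A. Schrijver (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.

S. Heinrich (1998), *Monte Carlo complexity of global solution of integral equations*, J. Complexity, 14.

G. Lan (2022), *Complexity of stochastic dual dynamic programming*, Math. Programming, 191.

G. Lan and Z. Zhou (2021), *Dynamic stochastic approximation for multi-stage stochastic optimization*, Math. Programming, 187.

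J. Massey (1993), *Minimal codewords and secret sharing*, Proc. 6th Joint Swedish–Russian Workshop on Information Theory.

A. Nemirovski and D. Yudin (1983), *Problem Complexity and Method Efficiency in Optimization*, John Wiley, New York.

G. Pflug and A. Pichler (2026), *Approximation of multistage stochastic processes*, arXiv:2611.35763.

M. Reaiche (2016), *A note on sample complexity of multistage stochastic programs*, Operations Res. Lett., 44.

B. Şen, Y. Hu and D. Kuhn (2026), *Multistage conditional compositional optimization*, arXiv:2604.14075.

A. Shapiro (2006), *On complexity of multistage stochastic programs*, Operations Res. Lett., 34.

A. Shapiro and A. Nemirovski (2005), *On complexity of stochastic programming problems*, in Continuous Optimization, V. Jeyakumar and A. Rubinov, eds., Springer, New York.

Y. Syed and G. Wang (2023), *Optimal randomized multilevel Monte Carlo for repeatedly nested expectations*, Proc. 40th International Conference on Machine Learning.

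R. J.-B. Wets (1974), *Stochastic programs with fixed recourse: The equivalent deterministic program*, SIAM Rev., 16.
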